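\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{abridged}{Theorem~\ref{thm:main} (abridged)}
\newcommand{\T}{\mathsf{T}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\gap}{\mathsf{relgap}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\chim}{\chi_{\mathsf{mono}}}
\newcommand{\chit}{\widetilde{\chi}_{\mathsf{mono}}}
\newcommand{\chic}{\chi_{\mathsf{coef}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{The cost of non-commutativity in cluster robustness of randomized small-block Lanczos}
\author{Claude}
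\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Randomized Small-Block Lanczos (RSBL) method approximates a cluster of $bd$ eigenvalues of a symmetric $n\times n$ matrix from $b$ Gaussian vectors. Its cluster robustness is measured by the tangent of the angle between the wanted eigenspace and the $d$th block Krylov subspace. When the $b$th order relative gap is $\gamma$, the worst case is known to grow like $\gamma^{1-d}$. We determine the prefactor for $b,d\geq2$, $\gamma\leq d^{-2}$ and failure probability $\delta\leq1/2$. Up to constants depending only on $d$, it is $b\sqrt{n-bd}\,\log(2/\delta)/\delta$. This exceeds the prefactor of the commuting case, where every wanted eigenvalue has multiplicity $b$, by $\sqrt b\log(2/\delta)$. The previous upper bound with this gap dependence was exponential in $b$. We also determine the dependence on $d$ up to a polynomial in $bd/\delta$. Finally, we disprove the conjecture behind Shao's structural bound for all $b\geq2$ and $d\geq3$, and prove a corrected version.
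\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be symmetric and let $\Omega\in\R^{n\times b}$ have independent standard normal entries. The Randomized Small-Block Lanczos (RSBL) method approximates more than $b$ eigenpairs of $A$ from
\[
\mathcal K_\ell(A,\Omega):=\range[\Omega,A\Omega,\dots,A^{\ell-1}\Omega].
\]
Suppose that $bd<n$ eigenvalues are wanted, where $d\geq2$, and write
\[
A=Q\Lambda Q^\T+Q_\perp\Lambda_\perp Q_\perp^\T,\qquad \Lambda=\diag\{\Lambda_1,\dots,\Lambda_d\},
\]
with $[Q,Q_\perp]$ orthogonal and $\Lambda_k\in\R^{b\times b}$ diagonal. We denote the wanted eigenvalues by $\lambda_1\leq\dots\leq\lambda_{bd}$ and assume that the eigenvalues $\lambda_{bd+1},\dots,\lambda_n$ in $\Lambda_\perp$ lie outside $[\lambda_1,\lambda_{bd}]$. Small gaps inside the cluster enter convergence bounds through the \emph{cluster robustness}
\[
\CR:=\tan\angle\bigl(\range(Q),\mathcal K_d(A,\Omega)\bigr),
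\]
where $\angle$ denotes the largest principal angle.

Two versions of the $b$th order relative gap have been used to bound $\CR$. The gap $\gap_b$ of Shao~\cite{Shao} is the least distance between the spectra of two different blocks $\Lambda_k$, divided by the diameter of the spectrum of $A$. Kressner and Shao~\cite{KS26} use
\[
\gap_b^*:=\min_{i\leq bd-b}\ \min_{j>bd}\ \frac{\lambda_{i+b}-\lambda_i}{\max\{|\lambda_i-\lambda_j|,|\lambda_{i+b}-\lambda_j|\}}.
\]
Any $b+1$ wanted eigenvalues meet two blocks, so $\gap_b\leq\gap_b^*$.

Partition $Q^\T\Omega$ into square blocks $\Omega_1,\dots,\Omega_d$. By interpolating matrix polynomials at the matrices $B_k:=\Omega_k^{-1}\Lambda_k\Omega_k$, Shao derived the structural bound
\begin{equation}\label{eq:structural}
\CR\leq c_\Omega\Bigl(\frac{\chim\chic}{\gap_b}\Bigr)^{d-1}.
\end{equation}
Here $c_\Omega$ does not depend on the eigenvalues, and $\chim,\chic$ are recalled in Section~\ref{sec:conj}. Both are at most one in the \emph{commuting case}, where every $\Lambda_k$ is a scalar matrix. Conjecture~1 of~\cite{Shao} states that $\chim\chic$ is bounded with high probability, uniformly over all blocks with disjoint spectra. The same paper notes that its dependence on the failure probability is worse than for $b=1$, and attributes this to a use of submultiplicativity.

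We show how much of the loss relative to the commuting case is unavoidable. Let $\Theta=\Theta(b,d,n,\gamma,\delta)$ be the smallest number such that
\[
\Pr(\CR>\Theta)\leq\delta\qquad\text{for every $A$ as above with }\gap_b^*\geq\gamma.
\]
Define $\Theta_{\mathsf{comm}}$ in the same way, with $A$ restricted to the commuting case.

\begin{abridged}
Let $b,d\geq2$, $n>bd$, $0<\gamma\leq d^{-2}$ and $0<\delta\leq1/2$. Up to factors depending only on $d$,
\[
\Theta\asymp\frac{b\log(2/\delta)}{\delta}\cdot\frac{\sqrt{n-bd}}{\gamma^{d-1}},
\qquad
\Theta_{\mathsf{comm}}\asymp\frac{\sqrt b}{\delta}\cdot\frac{\sqrt{n-bd}}{\gamma^{d-1}}.
\]
Moreover, $\Theta$ equals $\sqrt{n-bd}\,(2/\gamma)^{d-1}/(d-1)!$ up to a factor $(bd/\delta)^C$ with $C$ absolute. The same statements hold if $\gap_b$ replaces $\gap_b^*$.
\end{abridged}

The lower bound needs only one non-scalar block. Such a block places two independent inverse Gaussian matrices in the same product. One might expect $d$ non-scalar blocks to cost $d$ such factors. The upper bound shows that the loss occurs only once. Its main ingredient is an identity that controls a matrix polynomial of any degree by the second derivative of a single log-determinant.

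Our second result, Theorem~\ref{thm:conj}, shows that Shao's conjecture holds if and only if $b=1$ or $d=2$. In all other cases $\chim\chic$ can grow like $1/\gap_b$, and the right-hand side of~\eqref{eq:structural} then has twice the correct exponent. We trace the failure to the normalization of $\chim$, and prove the conjecture once that normalization is changed.

\begin{remark}
Our lower bound concerns the subspace $\mathcal K_d$, as do the bounds in~\cite{Shao,KS26}. It is not a lower bound on the number of iterations needed for convergence.
\end{remark}

\paragraph{Relation to \cite{KS26} and earlier work.}
The closest result is \cite[Thm.~1]{KS26}. For $0<\tau\leq1$, it gives
\[
\Theta\leq\chi_\tau^{bd}\sqrt{bd(n-bd)\chi_{b,d}}\;\delta^{-1-\tau}\gamma^{1-d},
\]
where $\chi_{b,d}\geq1$ is combinatorial, $\chi_\tau>1$ and $\chi_1\approx3.94$. This proves the bound on $\CR$ that Shao had deduced from his conjecture, by a determinant argument that bypasses $\chim$ and $\chic$. A commuting example \cite[Ex.~2]{KS26} shows that the exponent $d-1$ is optimal. Theorem~\ref{thm:main} reduces the dependence on $b$ from exponential to linear and replaces $\delta^{-\tau}$ by a logarithm. It also shows that neither can be reduced further. In particular, the endpoint $\tau=0$ fails for $b\geq2$, whatever the constant.

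For $b=1$, the factor $(2/\gamma)^{d-1}/(d-1)!$ appears in \cite[Thm.~3.1]{KS24}. For $b>1$, the analysis in~\cite{MMM} uses a $b$th order gap, but needs a deeper subspace and the exponent $b(d-1)$. The bound in \cite[Thm.~4.1]{Chen} is polynomial in $b$ and $1/\delta$, but uses the ordinary gap with exponent $6(d-1)$. As in~\cite{PV,Chen}, we isolate one column of the Gaussian block. Other borrowed arguments are credited where they occur.

\paragraph{Notation.}
The Euclidean and spectral norms are $\norm\cdot$, the Frobenius norm is $\norm\cdot_\fro$, and $\cond X=\norm X\norm{X^{-1}}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A random variable is \emph{polynomially bounded} if, for every $\delta\leq1/2$, it is at most $(bd/\delta)^C$ with probability at least $1-\delta$. By a union bound, this property is preserved by products of boundedly many variables and by sums of $(bd)^C$ variables.

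\section{Matrix polynomials}
Throughout this section, $1\leq m\leq d$ and $N=bm$. We fix real \emph{nodes} $\mu_1,\dots,\mu_N$, among which no value occurs more than $b$ times. Let $W\in\R^{N\times b}$ be Gaussian with rows $\omega_j^\T$, and put
\[
K_W:=[W,MW,\dots,M^{m-1}W],\qquad M:=\diag\{\mu_1,\dots,\mu_N\}.
\]
If we sort the nodes and let the $\omega_j$ run cyclically through the coordinate vectors, $K_W$ splits into $b$ nonsingular Vandermonde matrices. Hence $\det K_W$ is a nonzero polynomial in $W$, and $K_W$ is almost surely nonsingular.

Consequently there are unique $\R^b$-valued \emph{cardinal polynomials} $p_j$ of degree less than $m$, and a unique monic $b\times b$ matrix polynomial $P$ of degree $m$, such that
\[
\omega_l^\T p_j(\mu_l)=\delta_{jl},\qquad \omega_l^\T P(\mu_l)=0\qquad(1\leq j,l\leq N).
\]
For fixed $W$ they depend continuously on the nodes, so identities between them need only be checked for distinct nodes. For example, $\det P(z)=\prod_j(z-\mu_j)$. If $z\in\mathbb C$ is not a node, then
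\begin{equation}\label{eq:T}
T(x,z):=P(x)P(z)^{-1}=I+(x-z)\sum_{j=1}^N\frac{p_j(x)\omega_j^\T}{z-\mu_j}.
\end{equation}
Indeed, $(T(x,z)-I)/(x-z)$ has degree less than $m$ in $x$, and $\omega_j^\T$ times its value at $\mu_j$ is $\omega_j^\T/(z-\mu_j)$.

The polynomial $p_j$ is determined up to a scalar by the rows other than $\omega_j^\T$. Since $\omega_j^\T p_j(\mu_j)=1$, it follows that
\begin{equation}\label{eq:diag}
\norm{p_j(\mu_j)}\ \text{has the law of}\ 1/|g|,\qquad g\sim\mathcal N(0,1).
\end{equation}

\subsection{A reciprocity identity}
For a real unit vector $v$, define the symmetric matrix $H_v\in\R^{N\times N}$ and the numbers $L_v,L$ by
\[
(H_v)_{jl}:=v^\T p_j(\mu_l)\cdot v^\T p_l(\mu_j),\qquad
L_v:=\bigl(1+\norm{H_v}\norm W^2\bigr)^{1/2},\qquad L:=\max_{\norm v=1}L_v.
\]
The proof of Lemma~\ref{lem:L} will show that $-H_v$ is the Hessian of $y\mapsto\log|\det K_{W+yv^\T}|$ at zero. The next identity resembles the two-point formulas for linear differential systems in~\cite{BE}. We prove it directly.

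\begin{lemma}\label{lem:identity}
Let $v,w\in\R^b$ be unit vectors, $y=Ww$ and $\tau(x,z)=v^\T T(x,z)w$. For $x,z\in\mathbb C$ that are not nodes, put $r_j=(x-\mu_j)/(z-\mu_j)$ and $\rho(x,z)=\max_j|r_j|/\min_j|r_j|$. Then
\[
\tau(x,z)\tau(z,x)=(v^\T w)^2+\sum_{j,l}(H_v)_{jl}\,y_jy_l\Bigl(\frac{r_j}{r_l}-1\Bigr).
\]
In particular, $|\tau(x,z)\tau(z,x)|\leq2L_v^2\rho(x,z)$.
\end{lemma}
\begin{proof}
We may assume that the nodes are distinct. The expression
\[
\det P(x)\det P(z)\bigl(\tau(x,z)\tau(z,x)-(v^\T w)^2\bigr)
\]
is a symmetric polynomial of degree at most $N$ in each variable. It vanishes for $x=z$, so by symmetry it is divisible by $(x-z)^2$. The quotient has degree at most $N-2$ in each variable. Partial fractions therefore give
\[
\frac{\tau(x,z)\tau(z,x)-(v^\T w)^2}{(x-z)^2}=\sum_{j,l}\frac{c_{jl}}{(z-\mu_j)(x-\mu_l)},
\]
where all row and column sums of $(c_{jl})$ vanish.

For $j\neq l$, multiply by $(z-\mu_j)(x-\mu_l)$ and let $(x,z)\to(\mu_l,\mu_j)$. Formula~\eqref{eq:T} yields $c_{jl}=-(H_v)_{jl}y_jy_l$. Using the vanishing sums, we obtain
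\[
\tau(x,z)\tau(z,x)-(v^\T w)^2=\sum_{j,l}c_{jl}(r_j-1)\Bigl(1-\frac1{r_l}\Bigr)=-\sum_{j,l}c_{jl}\Bigl(\frac{r_j}{r_l}-1\Bigr).
\]
The diagonal terms on the right are zero, which proves the identity. The sum in the statement has modulus at most $\norm{H_v}\norm y^2(\rho(x,z)+1)$, which proves the inequality.
\end{proof}

\subsection{Growth of matrix polynomials}
Lemma~\ref{lem:identity} bounds only a product of two values. Averaging logarithms over a circle separates the factors and leaves the first power of $L_v$, whatever the degree.

\begin{lemma}\label{lem:growth}
\textup{(a)} Let $x,z\in\R$, with $z$ at distance $\Delta>0$ from the nodes. Then
\[
\norm{v^\T T(x,z)}\leq12mL_v\Bigl(1+\frac{|x-z|}{\Delta}\Bigr)^m,\qquad \norm{P(z)^{-1}}\leq12mL\,\Delta^{-m}.
\]
\textup{(b)} If $x,z\in\mathbb C$ are not nodes, then
\[
\cond T(x,z)\leq CL^2\rho(x,z),\qquad \cond P(z)\leq CL^2\,\frac{\max_j|z-\mu_j|}{\min_j|z-\mu_j|}.
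\]
\end{lemma}
\begin{proof}
In each part, the second inequality follows from the first because $x^{-m}T(x,z)\to P(z)^{-1}$ as $x\to\infty$.

(a) Fix a real unit vector $w$. Let $\sigma$ be the uniform probability measure on the circle with center $z$ and radius $R=m\Delta/(m+1)$. For $s,t$ on this circle, $|s-\mu_j|/|t-\mu_j|$ lies between $(2m+1)^{-1}$ and $2m+1$. Lemma~\ref{lem:identity} gives $|\tau(s,t)\tau(t,s)|\leq U^2$ with $U=\sqrt2(2m+1)L_v$. The function $\tau(s,\cdot)$ is holomorphic on the closed disc. By subharmonicity and then by symmetry,
\[
\int\log|\tau(s,z)|\,d\sigma(s)\leq\iint\log|\tau(s,t)|\,d\sigma(s)\,d\sigma(t)\leq\log U.
\]
Factor $\tau(z+R\zeta,z)=\alpha\prod_l(\zeta-\zeta_l)$, a polynomial of degree at most $m$ in $\zeta$. Jensen's formula gives $|\alpha|\prod_l\max\{1,|\zeta_l|\}\leq U$. Hence
\[
|\tau(x,z)|\leq U(1+|x-z|/R)^m\leq eU(1+|x-z|/\Delta)^m.
\]
Now maximize over $w$ and use $\sqrt2e(2m+1)\leq12m$.

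(b) For any two seminorms on $\R^b$, there is a unit vector at which each attains at least one third of its maximum on the sphere. Indeed, if neither maximizer has this property, their normalized sum does. Apply this first to choose $v$ and then to choose $w$. Since real unit vectors detect at least half the norm of a complex matrix, we obtain real unit $v,w$ with
\[
|v^\T T(x,z)w|\,|v^\T T(z,x)w|\geq c\norm{T(x,z)}\norm{T(z,x)}.
\]
As $T(z,x)=T(x,z)^{-1}$, Lemma~\ref{lem:identity} completes the proof.
\end{proof}

\subsection{Tail bounds}
The following elementary rules combine heavy-tailed variables without losing logarithms.

\begin{lemma}\label{lem:rules}
\textup{(a)} Let $X_1,\dots,X_q\geq0$ satisfy $\Pr(X_r>t)\leq h(t)/t$ for all $t>0$, with $h$ nondecreasing. If $\E[Y^2\mid\mathcal F]\leq\sum_rX_r^2$ for some $\sigma$-field $\mathcal F$, then $\Pr(|Y|>t)\leq2qh(t)/t$.

\textup{(b)} Let $X$ be a real random matrix with $b$ rows. If $\Pr(\norm{v^\T X}>t)\leq\varepsilon$ for every fixed unit vector $v$, then $\Pr(\norm X_\fro>\sqrt{2b}\,t)\leq12\varepsilon$.
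\end{lemma}
\begin{proof}
(a) By the conditional Markov inequality,
\[
\Pr(|Y|>t)\leq\sum_r\E\min\{1,X_r^2/t^2\}=\sum_r\int_0^t\frac{2s}{t^2}\Pr(X_r>s)\,ds\leq\frac{2qh(t)}t.
\]
(b) Take $v$ uniform in $\{\pm b^{-1/2}\}^b$ and independent of $X$. Given $X$, the variable $Z=\norm{v^\T X}^2$ satisfies $\E Z=\norm X_\fro^2/b$ and $\E Z^2\leq3(\E Z)^2$. By the Paley--Zygmund inequality, $Z\geq\norm X_\fro^2/(2b)$ with probability at least $1/12$.
\end{proof}

To bound $L_v$, we adapt Kane's rotation argument for Gaussian polynomials \cite[Lem.~9]{Kane} to second derivatives.

\begin{lemma}\label{lem:L}
For every fixed unit vector $v$ and $t>0$, we have $\Pr(L_v>t)\leq Cm^{3/2}\sqrt b/t$. Moreover, $L$ is polynomially bounded.
\end{lemma}
\begin{proof}
By orthogonal invariance, take $v=e_1$. Write $W=[\xi,W']$ and condition on $W'$. Then $D(\xi):=\det K_W$ is almost surely a nonzero homogeneous polynomial of degree $m$ in $\xi$. For $y\in\R^N$,
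\[
K_{W+tyv^\T}K_W^{-1}=I+tY,\qquad Y_{lj}=y_l\,v^\T p_j(\mu_l).
\]
Thus, if $D(\xi+ty)=D(\xi)\prod_{l=1}^m(1+t\eta_l)$ with $\eta_l\in\mathbb C$, then
\[
y^\T H_vy=\tr Y^2=\sum_{l=1}^m\eta_l^2.
\]

Let $y$ be an independent Gaussian vector and let $\theta$ be an independent uniform angle. The pair $(\xi\cos\theta+y\sin\theta,\ y\cos\theta-\xi\sin\theta)$ has the law of $(\xi,y)$. By homogeneity, the corresponding numbers for this pair are
\[
\eta_l(\theta)=\frac{\eta_l\cos\theta-\sin\theta}{\cos\theta+\eta_l\sin\theta}.
\]
So $|\eta_l(\theta)|^2$ is a ratio of two values of the positive semidefinite form $(\alpha,\beta)\mapsto|\alpha+\eta_l\beta|^2$ on the unit circle of $\R^2$. If $\theta_l$ is the angle of its leading eigenvector, then $|\eta_l(\theta)|\leq1/|\cos(\theta-\theta_l)|$. Hence $\Pr_\theta(|\eta_l(\theta)|>t)\leq1/t$, and Lemma~\ref{lem:rules}(a) gives
\[
\Pr\bigl(|y^\T H_vy|>t^2\mid W'\bigr)\leq2m/t.
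\]
Given $W$, we can write $y^\T H_vy=\pm\norm{H_v}g^2+Z$, with $g$ standard normal and $Z$ independent of $g$. The density of $g^2$ is decreasing and $\Pr(g^2<2/9)<1/2$. Therefore $|y^\T H_vy|\geq\norm{H_v}/9$ with probability at least $1/2$, and
\begin{equation}\label{eq:H}
\Pr\bigl(\norm{H_v}^{1/2}>t\mid W'\bigr)\leq12m/t.
\end{equation}

It remains to include the factor $\norm W\leq\norm{W'}+\norm\xi$. The standard bound $\E\norm{W'}\leq2\sqrt N$ \cite{DS} and~\eqref{eq:H} give $\Pr(\norm{H_v}^{1/2}\norm{W'}>t)\leq24m\sqrt N/t$. Since $H_v$ is homogeneous of degree $-2$ in $\xi$, the variable $\norm{H_v}^{1/2}\norm\xi$ is independent of $\norm\xi$. As $\Pr(\norm\xi^2\leq2N)\geq1/2$,
\[
\Pr\bigl(\norm{H_v}^{1/2}\norm\xi>t\bigr)\leq2\Pr\bigl(\norm{H_v}^{1/2}>t/\sqrt{2N}\bigr)\leq24m\sqrt{2N}/t.
\]
This proves the first claim. Finally, $H_v$ is quadratic in $v$. Polarization gives $L\leq\sqrt b\max_uL_u$, where $u$ ranges over the $b^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ with $i<j$.
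\end{proof}

\subsection{Adding one block}
Adjoin $b$ real nodes $\nu_1,\dots,\nu_b$ with independent Gaussian vectors $\widetilde\omega_1,\dots,\widetilde\omega_b$, so that still no value occurs more than $b$ times. Let $f_1,\dots,f_b$ be the cardinal polynomials of the new nodes in the enlarged system. Let $\widehat\Omega$ have rows $\widetilde\omega_i^\T P(\nu_i)$.

Each $f_i$ has degree at most $m$ and zero data at the old nodes. It therefore equals $P$ times its coefficient of degree $m$. The conditions at the new nodes now show that $\widehat\Omega$ is almost surely nonsingular and
\begin{equation}\label{eq:add}
[f_1(x),\dots,f_b(x)]=P(x)\widehat\Omega^{-1}.
\end{equation}
The next proof follows the normal-vector argument of Sankar, Spielman and Teng~\cite{SST}.

\begin{lemma}\label{lem:add}
Let $J\subseteq\{1,\dots,b\}$ be nonempty. Suppose that neither $x\in\R$ nor any $\nu_i$ with $i\in J$ is an old node. For every fixed unit vector $v$ and $t>0$,
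\[
\Pr\Bigl(\sum_{i\in J}\bigl(v^\T f_i(x)\bigr)^2>t^2\Bigm|W\Bigr)\leq\frac1t\max_{i\in J}\norm{v^\T T(x,\nu_i)}.
\]
\end{lemma}
\begin{proof}
Condition on $W$, and put $a^\T=v^\T P(x)$ and $c_i^\T=v^\T T(x,\nu_i)$. For $i\in J$, let $\xi_i$ be the coordinate of $\widetilde\omega_i$ in the direction $c_i/\norm{c_i}$. Since $c_i^\T P(\nu_i)=a^\T$, we have $\widehat\Omega=\widehat\Omega_0+\eta a^\T$. Here $\eta_i=\xi_i/\norm{c_i}$ for $i\in J$, the other entries of $\eta$ vanish, and $\widehat\Omega_0$ is independent of $\eta$.

Condition also on $\widehat\Omega_0$, and let $u$ be a unit normal to the hyperplane $\widehat\Omega(a^\perp)=\widehat\Omega_0(a^\perp)$. Then $u^\T\widehat\Omega=\alpha a^\T$, where $\alpha$ is a constant plus $u^\T\eta$. By~\eqref{eq:add}, $v^\T f_i(x)=u_i/\alpha$. If the restriction $u_J$ vanishes, the event in question is empty. Otherwise it is the event $|\alpha|<\norm{u_J}/t$. The claim follows because $\alpha$ is Gaussian with standard deviation at least $\norm{u_J}/\max_{i\in J}\norm{c_i}$.
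\end{proof}

\section{Cluster robustness of RSBL}
We first prove the lower and upper bounds on $\Theta$, and then turn to the conjecture.

\subsection{Main theoretical result}
\begin{theorem}\label{thm:main}
Let $b,d\geq2$, $n>bd$, $0<\gamma<1$ and $0<\delta\leq1/2$. Put
\[
\Gamma:=\frac{\sqrt{n-bd}}{(d-1)!}\Bigl(\frac2\gamma\Bigr)^{d-1}.
\]
\begin{enumerate}
\item[\textup{(a)}] If $\gamma\leq d^{-2}$, then $\displaystyle\Theta\geq c\,d^{-3/2}\,\frac{b\log(2/\delta)}\delta\,\Gamma$.
\item[\textup{(b)}] For all $\gamma$, $\displaystyle\Theta\leq C\,6^d\,\frac{b\log(2/\delta)}\delta\,\sqrt{n-bd}\;\gamma^{1-d}$.
\item[\textup{(c)}] If $\gamma\leq d^{-2}$, then $\Theta\leq(bd/\delta)^C\,\Gamma$.
\item[\textup{(d)}] If $\gamma\leq d^{-2}$, then $\Theta_{\mathsf{comm}}$ equals $\sqrt{b(n-bd)}\,\gamma^{1-d}/\delta$ up to factors depending only on $d$.
\end{enumerate}
The matrices giving the lower bounds do not depend on $\delta$ and satisfy $\gap_b=\gamma$. Thus all four statements also hold with $\gap_b$ in place of $\gap_b^*$.
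\end{theorem}

Let $\omega_i^\T$ be the row of the Gaussian matrix $[Q,Q_\perp]^\T\Omega$ belonging to $\lambda_i$, and put $\Omega_\perp=Q_\perp^\T\Omega$. Let $F=[f_1,\dots,f_{bd}]$ contain the cardinal polynomials of the $bd$ wanted nodes. Denote by $K$ and $K_\perp$ the products of $Q^\T$ and $Q_\perp^\T$ with $[\Omega,\dots,A^{d-1}\Omega]$. The tangent formula \cite[Thm.~3.1]{ZK} gives, almost surely,
\begin{equation}\label{eq:tan}
\CR=\norm{K_\perp K^{-1}},\qquad\text{where $K_\perp K^{-1}$ has rows }\omega_j^\T F(\lambda_j),\quad j>bd.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
Put $s=\lfloor b/2\rfloor$ and take
\[
\Lambda_k=(k-1)\gamma I_b\quad(k<d),\qquad
\Lambda_d=\gamma\,\diag\{(d-1)I_s,\ dI_{b-s}\},\qquad\Lambda_\perp=I.
\]
Then $\gap_b=\gamma$. Let $j=\lfloor(d-1)/2\rfloor$ and define
\[
\Phi(x)=(xI-B_d)(j\gamma I-B_d)^{-1}\prod_{\substack{0\leq i\leq d-2\\ i\neq j}}\frac{x-i\gamma}{(j-i)\gamma}.
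\]
This polynomial has degree $d-1$, equals $I$ at $j\gamma$, and vanishes at the eigenvalues of the other scalar blocks. Also $\omega^\T\Phi(\lambda)=0$ for each left eigenpair $(\lambda,\omega)$ of $B_d$. Hence the columns of $\Phi\,\Omega_{j+1}^{-1}$ are the cardinal polynomials of block $j+1$, and
\begin{equation}\label{eq:lower}
\CR\geq\norm{\Omega_\perp\Phi(1)\Omega_{j+1}^{-1}}.
\end{equation}

Write $B_d=\gamma(dI-\Pi)$ with the oblique projector $\Pi=\Omega_d^{-1}\diag\{I_s,0\}\Omega_d$. Evaluating on its two eigenspaces gives $\Phi(1)=\alpha I+\beta\Pi$ with
\[
|\beta|=\frac{\prod_{i=0}^{d-2}(1-i\gamma)}{\gamma^{d-1}\,j!\,(d-j)!}\geq c\,d^{-3/2}\,\frac{(2/\gamma)^{d-1}}{(d-1)!}.
\]
Here we used that the product is at least $1/2$ and that $\binom dj\geq c2^d/\sqrt d$.

The range of $\Pi$ is the kernel of the last $b-s$ rows of $\Omega_d$. Using only those rows, choose an orthogonal matrix $[U,U_\perp]$ with $\range(U)=\range(\Pi)$. In this basis the first $s$ rows of $\Omega_d$ form a Gaussian matrix $[G_1,G_2]$, with $G_1$ square. We have $U^\T\Pi U_\perp=G_1^{-1}G_2$, so
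\begin{equation}\label{eq:Phi}
\norm{\Phi(1)}\geq|\beta|\,\norm{G_1^{-1}G_2}.
\end{equation}

Let $\mathsf N_k$ denote the length of a standard Gaussian vector in $\R^k$, with $\mathsf N_0=0$. We claim that, in the sense of stochastic domination,
\begin{equation}\label{eq:inverse}
\norm{G_1^{-1}}\ \geq\ \frac{(1+\mathsf N_{s-1}^2/\mathsf N_2^2)^{1/2}}{|g|},
\end{equation}
where $g$ is standard normal and the three variables on the right are independent. This is clear for $s=1$. For $s>1$ we argue as in~\cite{RV}. Write $G_1=[\xi,G']$, let $u$ be a unit normal to $\range(G')$, and put $g=u^\T\xi$. The matrix $G_1$ maps $(1,-G'^{\dagger}\xi)$ to $gu$, and $G'^\dagger\xi$ is independent of $g$. Given $G'$, the vector $G'^\dagger\xi$ has covariance $(G'^\T G')^{-1}$. By orthogonal invariance, its squared length has the law of $\mathsf N_{s-1}^2((G'^\T G')^{-1})_{11}$. The last factor is the inverse squared distance from one column of $G'$ to the span of the other $s-2$, so it has the law of $\mathsf N_2^{-2}$. This proves~\eqref{eq:inverse}.

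Finally, if $v$ and $u$ are leading right and left singular vectors of $X$, then $\norm{XY}\geq\norm X\norm{v^\T Y}$ and $\norm{YX}\geq\norm X\norm{Yu}$. Apply this in~\eqref{eq:Phi} and~\eqref{eq:lower} to the independent factors $G_2$, $\Omega_{j+1}^{-1}$ and $\Omega_\perp$, in that order. They contribute $\mathsf N_{b-s}$, $1/|g'|$ and $\mathsf N_{n-bd}$, with $g'$ standard normal. Thus $\CR$ stochastically dominates
\[
|\beta|\,\frac{\mathsf N_{n-bd}\,\mathsf N_{b-s}\,(1+\mathsf N_{s-1}^2/\mathsf N_2^2)^{1/2}}{|gg'|},
\]
where all six variables are independent. The numerator is at least $cb\sqrt{n-bd}$ with probability at least $3/4$.

The density of $(|g|,|g'|)$ is bounded below on $[0,1]^2$, so $\Pr(|gg'|\leq\varepsilon)\geq c\varepsilon\log(e/\varepsilon)$ for $\varepsilon\leq1$. This probability also tends to one as $\varepsilon\to\infty$. Hence, for a sufficiently large $C$ and all $\delta\leq1/2$,
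\[
\Pr\bigl(|gg'|\leq C\delta/\log(2/\delta)\bigr)\geq3\delta/2.
\]
With probability at least $9\delta/8>\delta$, we therefore have $\CR\geq c|\beta|\,b\sqrt{n-bd}\,\log(2/\delta)/\delta$.
\end{proof}

For the upper bounds, we reduce to at most $d$ unwanted eigenvalues. If $\Lambda_\perp$ has at most $d$ distinct eigenvalues, let $\mathcal X$ consist of all of them. Otherwise choose $d$ of them maximizing the modulus of their Vandermonde determinant. Their Lagrange polynomials are then bounded by one on the spectrum of $\Lambda_\perp$. Since $F$ has degree less than $d$, in both cases~\eqref{eq:tan} gives
\begin{equation}\label{eq:reduce}
\E\bigl[\CR^2\mid Q^\T\Omega\bigr]\leq\sum_{j>bd}\norm{F(\lambda_j)}_\fro^2\leq d(n-bd)\sum_{x\in\mathcal X}\norm{F(x)}_\fro^2.
\end{equation}
When estimating one term on the right, we may shift and reflect the spectrum so that
\begin{equation}\label{eq:normal}
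x=0<\lambda_1\leq\dots\leq\lambda_{bd},\qquad \lambda_{i+b}-\lambda_i\geq\gamma\lambda_{i+b}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Assume~\eqref{eq:normal} and put $s_i=\log\lambda_i$, so that $s_{i+b}-s_i\geq\gamma$. For a set $J$ of wanted indices, let
\[
J^+=\{l\leq bd:\ |s_l-s_i|<\gamma/3\text{ for some }i\in J\}.
\]
If the $s_i$ with $i\in J$ span a length at most $\gamma/3$, then $|J^+|\leq b$. Split $\{1,\dots,bd\}$ from left to right into runs $J$ of consecutive indices, each as long as possible subject to $|J^+|\leq b$.

There are at most $3d$ runs. To see this, let $i_1<i_2<\cdots$ be their first indices. Maximality gives $s_{i_{r+1}}-s_{i_r}>\gamma/3$. It also shows that $\{i_{r+1},\dots,i_{r+2}\}^+$ has more than $b$ elements. These lie strictly between $i_r$ and $i_{r+3}$, so $i_{r+3}-i_r>b$ whenever $i_{r+3}$ exists.

Fix a run $J$ and a unit vector $v$. Enlarge $J^+$ to exactly $b$ indices and regard these as the new nodes in Lemma~\ref{lem:add}. The other wanted nodes are the old ones, with $m=d-1$. For $i\in J$, their distance from $\lambda_i$ is at least $(1-e^{-\gamma/3})\lambda_i\geq\gamma\lambda_i/4$. Lemma~\ref{lem:growth}(a) gives
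\[
X:=\max_{i\in J}\norm{v^\T T(0,\lambda_i)}\leq12dL_v(5/\gamma)^{d-1}.
\]
By Lemma~\ref{lem:L}, $\Pr(X>t)\leq a/t$ with $a=Cd^{5/2}\sqrt b\,(5/\gamma)^{d-1}$. Lemma~\ref{lem:add} now yields
\[
\Pr\Bigl(\sum_{i\in J}(v^\T f_i(0))^2>t^2\Bigr)\leq\E\min\{1,X/t\}\leq\frac{h(t)}t,\qquad h(t):=a\bigl(1+\log_+(t/a)\bigr).
\]
Combining the runs by Lemma~\ref{lem:rules}(a) and then using Lemma~\ref{lem:rules}(b), we obtain
\[
\Pr\bigl(\norm{F(x)}_\fro>\sqrt{2b}\,t\bigr)\leq72d\,h(t)/t\qquad(x\in\mathcal X).
\]
Finally, \eqref{eq:reduce} and Lemma~\ref{lem:rules}(a) give
\[
\Pr\bigl(\CR>\sqrt{2bd(n-bd)}\;t\bigr)\leq144d^2h(t)/t.
\]
The right-hand side is at most $\delta$ for $t=Cad^2\log(d/\delta)/\delta$. The claim follows from $d^5\,5^d\log(d/\delta)\leq C6^d\log(2/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(c)}]
Assume~\eqref{eq:normal}, fix $i\leq bd$, and rank the wanted nodes by their distance from $\lambda_i$, starting with node $i$. For $1\leq s<d$, let $\Delta_s$ be the distance of the node of rank $sb+1$. The interval $[\lambda_i-\Delta_s,\lambda_i+\Delta_s]$ contains at least $sb+1$ nodes. Thus $2\Delta_s\geq s\gamma(\lambda_i-\Delta_s)$, that is,
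\[
\lambda_i/\Delta_s\leq1+2/(s\gamma).
\]
Take the first $b$ nodes as the new nodes in~\eqref{eq:add} and the rest as the old ones. Put $R=d^2\gamma\lambda_i\leq\lambda_i$, and consider the $d$ points $z=\lambda_i+Re^{\mathrm i\theta}$ with $e^{\mathrm id\theta}=\mathrm i$. They satisfy $|\sin\theta|\geq|\sin d\theta|/d=1/d$. Hence every old node $\mu$ with rank in $(sb,(s+1)b]$ satisfies
\[
\frac1d\leq\frac{|z-\mu|}{|\lambda_i-\mu|}\leq1+\frac R{\Delta_s}\leq\frac{2d^2}s\Bigl(1+\frac s{d^2}\Bigr).
\]
It follows that $\rho(z,\lambda_i)\leq3d^3$. By Lemma~\ref{lem:growth}(b),
\[
\norm{T(z,\lambda_i)}\leq\cond T(z,\lambda_i)\cdot|\det T(z,\lambda_i)|^{1/b}\leq Cd^3L^2\,\frac{(2d^2)^{d-1}}{(d-1)!}.
\]
By discrete Fourier inversion at these $d$ points, the same bound holds for every coefficient of $\zeta\mapsto T(\lambda_i+R\zeta,\lambda_i)$. Evaluating at $\zeta=-1/(d^2\gamma)$, which has modulus at least one, gives
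\[
\norm{T(0,\lambda_i)}\leq Cd^4L^2\,(2/\gamma)^{d-1}/(d-1)!.
\]
By~\eqref{eq:add}, $f_i(0)=T(0,\lambda_i)f_i(\lambda_i)$. Both $L$ and $\norm{f_i(\lambda_i)}$ are polynomially bounded, by Lemma~\ref{lem:L} and~\eqref{eq:diag}. Sum over $i$ and $x\in\mathcal X$, and apply the conditional Markov inequality in~\eqref{eq:reduce}. This shows that $\CR/\Gamma$ is polynomially bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(d)}]
In the commuting case, the blocks of $F(x)$ are $\ell_k(x)\Omega_k^{-1}$, where $\ell_k$ are the scalar Lagrange polynomials of the $d$ distinct wanted eigenvalues. For $x\in\mathcal X$, each of the $d-1$ factors of $\ell_k(x)$ has modulus at most $1/\gamma$. Also $\Pr(\norm{v^\T\Omega_k^{-1}}>t)\leq1/t$ for unit $v$. Lemma~\ref{lem:rules} and~\eqref{eq:reduce} give the upper bound.

For the lower bound, take equally spaced scalar blocks as in \cite[Ex.~2]{KS26}, namely $\Lambda_k=(k-1)\gamma I$, and $\Lambda_\perp=I$. Then $\CR\geq|\ell_1(1)|\norm{\Omega_\perp\Omega_1^{-1}}$ and $|\ell_1(1)|\geq\gamma^{1-d}/(2(d-1)!)$. Apply~\eqref{eq:inverse} with $s=b$ and conclude as in~(a), using $\Pr(|g|\leq C\delta)\geq3\delta/2$.
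\end{proof}

\subsection{The conjecture on the structural bound}\label{sec:conj}
Assume that the blocks $\Lambda_k$ have disjoint spectra, and write $[\lambda_-,\lambda_+]=[\lambda_1,\lambda_{bd}]$. Let $\Delta_k$ be the distance from the spectrum of $\Lambda_k$ to those of the other blocks, and put
\[
\kappa:=(\lambda_+-\lambda_-)/\min_k\Delta_k\ \leq\ 1/\gap_b.
\]

The quantities in~\eqref{eq:structural} come from chains of solvents~\cite{DTW}. For each $k$, process the blocks in the order $d,d-1,\dots,1$, but with block $k$ moved to the end. Start with $P=I$. At block $i$, let $\widehat\Omega_i^{(k)}$ have rows $\omega^\T P(\lambda)$, where $\omega^\T$ is a row of $\Omega_i$ and $\lambda$ is the matching entry of $\Lambda_i$. Then set
\begin{equation}\label{eq:chain}
\widehat B_i^{(k)}:=(\widehat\Omega_i^{(k)})^{-1}\Lambda_i\widehat\Omega_i^{(k)},\qquad P(x)\leftarrow P(x)\bigl(xI-\widehat B_i^{(k)}\bigr).
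\end{equation}
After each step, $P$ is the monic polynomial of Section~2 for the blocks processed so far. With $S^{(k)}:=\Omega_k^{-1}\widehat\Omega_k^{(k)}$, the definitions of~\cite{Shao} read
\[
\chim:=\max\Bigl\{1,\ \max_{i\neq k}\max_\pm\frac{\norm{\lambda_\pm I-\widehat B_i^{(k)}}}{\norm{\lambda_\pm I-\Lambda_i}}\Bigr\},\qquad
\chic:=\max_k\Delta_k\norm{(S^{(k)})^{-1}}^{\frac1{d-1}},
\]
where $0/0$ is read as $1$. Let $\chit$ be defined like $\chim$, but with every denominator replaced by $\lambda_+-\lambda_-$.

\begin{remark}\label{rem:order}
The formulas printed in \cite[Lem.~3 and Thm.~1]{Shao} list the linear factors in the reverse of the order produced by their proof. We use~\eqref{eq:chain}, the order that yields the interpolation property. The two readings agree for $b=1$ and for $d=2$, and the counterexample below is valid under both.
\end{remark}

\begin{theorem}\label{thm:conj}
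\textup{(a)} Let $b\geq2$ and $d\geq3$. For $0<\varepsilon<1/2$, take
\[
\Lambda_1=\diag\{0,\varepsilon I_{b-1}\},\qquad\Lambda_2=\diag\{2\varepsilon I_{b-1},1\},\qquad\Lambda_k=(k-1)I_b\quad(k\geq3).
\]
Then $\kappa=(d-1)/\varepsilon$, and almost surely $\liminf_{\varepsilon\to0}\chim\chic/\kappa>0$.

\textup{(b)} For all $b\geq1$, $d\geq2$ and all blocks with disjoint spectra, the variables $\chim/\kappa$, $\chit$ and $\chic^{\,d-1}$ defined through~\eqref{eq:chain} are polynomially bounded.

In particular, \textup{\cite[Conj.~1]{Shao}} holds if and only if $b=1$ or $d=2$.
\end{theorem}

\begin{proof}
(a) Consider the chain with $k=3$. Its first blocks $d,\dots,4$ contribute a scalar polynomial $f$. The next two give $\widehat\Omega_2^{(3)}=f(\Lambda_2)\Omega_2$ and $\widehat\Omega_1^{(3)}=f(\Lambda_1)\Omega_1(B_1-B_2)$. Therefore
\[
\widehat B_2^{(3)}=B_2,\qquad\widehat B_1^{(3)}=Z^{-1}B_1Z,\qquad Z:=B_1-B_2.
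\]
At most one non-scalar factor enters these formulas, so the order of the factors is irrelevant.

Write $B_1=\varepsilon(I-E_1)$ and $B_2=2\varepsilon(I-E_2)+E_2$, where the rank-one projectors $E_1,E_2$ do not depend on $\varepsilon$. Direct multiplication gives
\[
E_1Z=-E_1B_2,\qquad Z(\varepsilon I-B_2)^{-1}E_1=\alpha E_1,\qquad\alpha:=1+\varepsilon\tr\bigl(E_1(B_2-\varepsilon I)^{-1}\bigr),
\]
and $\det Z=\alpha\det(\varepsilon I-B_2)$. As $\varepsilon\to0$, we have $\varepsilon(B_2-\varepsilon I)^{-1}\to I-E_2$ and $B_2\to E_2$. Hence
\[
\widehat B_1^{(3)}=\varepsilon I-\frac{\varepsilon(B_2-\varepsilon I)^{-1}E_1B_2}\alpha\ \longrightarrow\ -\frac{(I-E_2)E_1E_2}{2-\tr(E_1E_2)}.
\]
The numerator and denominator of the limit are rational in $(\Omega_1,\Omega_2)$. Neither vanishes when $E_1,E_2$ are orthogonal projectors onto lines at angle $\pi/4$, so both are nonzero almost surely. Since $\lambda_-=0$ and $\norm{\Lambda_1}=\varepsilon$, we conclude that $\liminf\varepsilon\chim>0$.

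Because $\Lambda_3=2I$, the matrix $S^{(3)}$ is a product of the matrices $2I-\widehat B_i^{(3)}$ with $i\neq3$. In either order, $|\det S^{(3)}|\leq(d-1)^{b(d-1)}$. As $\Delta_3=1$, this gives $\chic\geq1/(d-1)$ and proves~(a).

(b) For a node set as in Section~2, put $R_j=p_j(\mu_j)\omega_j^\T$. By~\eqref{eq:diag}, $\norm{R_j}$ is polynomially bounded. There are $d^2$ steps in all the chains, so it suffices to treat one step.

Let $P$ be the polynomial before block $i$ is processed. Let $\nu_j$ be the entries of $\Lambda_i$, and let $R_j$ be their matrices in the enlarged system. Evaluating~\eqref{eq:add} at each $\nu_j$ gives
\[
\widehat B_i^{(k)}-\lambda_\pm I=\sum_{j=1}^b(\nu_j-\lambda_\pm)P(\nu_j)^{-1}R_jP(\nu_j),\qquad
(\widehat\Omega_i^{(k)})^{-1}\Omega_i=\sum_{j=1}^bP(\nu_j)^{-1}R_j.
\]
Either $P=I$, or Lemma~\ref{lem:growth}(b) gives $\cond P(\nu_j)\leq CL^2\kappa$. The first formula and Lemma~\ref{lem:L} therefore bound $\chim/\kappa$. For $i=k$, the second formula represents $(S^{(k)})^{-1}$, and Lemma~\ref{lem:growth}(a) gives $\norm{P(\nu_j)^{-1}}\leq12dL\Delta_k^{1-d}$. This bounds $\chic^{\,d-1}$.

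For $\chit$, let $P$ be the polynomial after $m$ steps, and let $V_m$ be the sum of the first $m$ matrices $\widehat B_i^{(k)}$ in the chain. Then $P(z)=z^mI-z^{m-1}V_m+\cdots$. Differentiating~\eqref{eq:T} at $x=z$ identifies the polar parts of $P'(z)P(z)^{-1}$. Since this function vanishes at infinity,
\[
\sum_{j=1}^{bm}\frac{R_j}{z-\mu_j}=P'(z)P(z)^{-1}=\frac mzI+\frac{V_m}{z^2}+O(z^{-3}).
\]
Comparing coefficients yields $V_m-m\lambda_\pm I=\sum_j(\mu_j-\lambda_\pm)R_j$, whose norm is at most $(\lambda_+-\lambda_-)\sum_j\norm{R_j}$. Each $\widehat B_i^{(k)}-\lambda_\pm I$ is the difference of two consecutive such matrices. This bounds $\chit$.

For the last assertion, (a) refutes the conjecture when $b\geq2$ and $d\geq3$. As observed in~\cite{Shao}, $\chim=1$ if $b=1$, and $\chim\leq\max_i\cond\Omega_i$ if $d=2$. The bound on $\chic$ in~(b) settles these cases.
\end{proof}

The blocks in~(a) occupy disjoint intervals in increasing order, so the failure does not come from interleaving them. Nor does it disappear when the cluster interval may be enlarged, as~\cite{Shao} permits. With $\Lambda_\perp=-\varepsilon I$, every admissible left endpoint lies in $(-\varepsilon,0]$, and $\chim\geq(\norm{\widehat B_1^{(3)}}-\varepsilon)/(2\varepsilon)$. The right-hand side of~\eqref{eq:structural} then grows at least like $\gap_b^{-2(d-1)}$.

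Part~(b) shows that linear growth in $\kappa$ is the worst possible, and it also repairs the structural bound. The derivation of~\eqref{eq:structural} uses $\chim$ only through $\chim\geq1$ and $\norm{\lambda_\pm I-\widehat B_i^{(k)}}\leq\chim(\lambda_+-\lambda_-)$. Hence~\eqref{eq:structural} remains valid with $\chit$, and $\chit\chic$ is bounded with high probability, uniformly in the spectrum.

\subsection{Application to eigenvalue computation}
Suppose that the wanted eigenvalues are the smallest ones, that all eigenvalues are sorted with $\lambda_{bd+1}<\lambda_n$, and that $\gap_b^*\geq\gamma$. For $\ell\geq d$, the Chebyshev bound \cite[Eq.~(1)]{KS26} reads
\[
\tan\angle\bigl(\range(Q),\mathcal K_\ell(A,\Omega)\bigr)\leq\CR\Big/\mathsf{Cheb}_{\ell-d}\Bigl(1+2\frac{\lambda_{bd+1}-\lambda_{bd}}{\lambda_n-\lambda_{bd+1}}\Bigr).
\]
By Theorem~\ref{thm:main}(b), with probability at least $1-\delta$ the left-hand side is at most $\mathsf{tol}<1$ after
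\[
O\biggl(\Bigl(bd\log\frac2\gamma+b\log\frac n{\delta\cdot\mathsf{tol}}\Bigr)\sqrt{\frac{\lambda_n-\lambda_{bd}}{\lambda_{bd+1}-\lambda_{bd}}}\biggr)
\]
matrix-vector products. The estimate in \cite[Sec.~2.3]{KS26} has an additional term $b^2d$ in the first factor.

\section{Conclusion}
For fixed $d\geq2$, block size $b\geq2$ and $\gamma\leq d^{-2}$, non-commutativity worsens the worst-case cluster robustness of RSBL by a factor of exact order $\sqrt b\log(2/\delta)$. The conjecture behind the structural bound fails for $b\geq2$ and $d\geq3$, but holds when the solvents are measured against the diameter of the whole cluster. Our two upper bounds are sharp in different senses: one in $b$ and $\delta$ for fixed $d$, the other in $d$ up to polynomial factors. We have not proved a single bound with both properties. It remains open whether Theorem~\ref{thm:main}(a) is sharp up to a power of $d$ alone.

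\end{document}
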